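# Approximate Equilibria in Sequential Allocation with Subadditive Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential allocation, agents submit rankings of indivisible items and receive items in turns. Pure Nash equilibria are known to exist for additive and cancelable utilities, and 1/2-approximate ones exist for submodular utilities under round robin. We prove existence results for all monotone subadditive utilities. Our main theorem is that, with $n$ agents, every recursively balanced picking sequence has an $\Omega(1/\log^* n)$-approximate pure Nash equilibrium, whatever the number of items. Such sequences include round robin and the snake draft. For an arbitrary picking sequence in which no agent has more than $k$ turns, we obtain the factor $1/(1+2\lfloor\log_2 k\rfloor)$. In both equilibria all agents report the same ranking. The results concern existence, not efficient computation.

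## 1 Introduction

Drafts divide items by letting the participants take turns. In the one-shot form of this mechanism, known as *sequential allocation*, a picking sequence is fixed and every agent submits a ranking of the items. At each turn, the agent named by the sequence receives the first remaining item in her ranking. Misreporting can be profitable, so one asks whether some profile of reports is stable.

Aziz, Goldberg and Walsh [3] answered this question for additive utilities. In their *bluff profile*, everybody ranks the items in the order in which truthful agents would take them, and this is a pure Nash equilibrium (PNE). Amanatidis et al. [2] studied round robin beyond additivity. They showed that the bluff profile remains a PNE for cancelable utilities, and that a greedy variant is a 1/2-approximate PNE for submodular utilities. They also gave a submodular instance in which no factor above 3/4 is possible, so approximation is unavoidable. Goldberg, Hollender and Tyrovolas [11] consider subadditive agents in the extensive-form game, which has different equilibria. We know of no comparable existence theorem for general subadditive utilities in the one-shot game.

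The closest work on subadditive utilities concerns maximin shares. After results of Seddighin and Seddighin [15] and Feige [9], Li and Sun [13] obtained a guarantee of $\Omega(1/\log^* n)$, and constant guarantees followed [16, 17]. A share guarantee does not give an equilibrium. The value of an agent's best deviation can far exceed her share, and it depends on the order in which the items are taken. The bundles and the order must therefore be constructed together.

**Results.** Let the utilities be monotone and subadditive.

- Every picking sequence in which no agent has more than $k$ turns has a $1/(1+2\lfloor\log_2k\rfloor)$-approximate PNE (Theorem 1). The argument is short.
- Every recursively balanced sequence with $n\ge2$ agents has a $c/\log^*n$-approximate PNE, where $c>0$ is an absolute constant (Theorem 2). This is our main result. The outcome is also envy-free up to one item, within the same factor.

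Here $\log^*n$ is the number of times $\log_2$ must be applied to $n$ to reach a value at most 1. We do not optimize $c$, and for cancelable or submodular utilities the factors of [2] remain better.

The main proof has two central ingredients. The first is a price fixed point that determines both the order of the items and the amount of competition that each agent faces. The second is a local lemma for Lipschitz functions, which lets all agents succeed in an auction at once, even when each has arbitrarily many competitors.

Several ideas come from earlier work. Beating an opponent by imitating his random bid appears in Feldman et al. [10] and Correa and Cristi [6], and Li and Sun [13] amplify fixed-budget bidding to obtain their iterated logarithm. Our pigeonhole argument over sampling probabilities follows Dütting, Kesselheim and Lucier [7]. Fixed points with perturbed budgets were used by Budish [5], and repeated sparsification of fractional allocations by Feige [8]. We also use a discrepancy theorem and a stratification argument of Harvey [12], and Feige's method for dividing shared items [9].

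## 2 Preliminaries

There are agents $N=\{1,\dots,n\}$, with $n\ge2$, and a set $O$ of $m$ items. Each utility function $u_i:2^O\to\mathbb R_{\ge0}$ is monotone, satisfies $u_i(\emptyset)=0$, and is *subadditive*:
$$u_i(S\cup T)\le u_i(S)+u_i(T).$$
For a vector $x$ indexed by items, we write $x(S)=\sum_{g\in S}x_g$.

A *picking sequence* assigns each of the turns $1,\dots,m$ to an agent. Divide the turns into *rounds* of $n$ consecutive turns, the last round possibly being shorter. The sequence is *recursively balanced* if no agent occurs twice in a round. Examples are $123\,123\,123$ and $123\,321\,123$.

A profile of reported rankings is an *$\alpha$-approximate PNE* if every agent receives at least $\alpha$ times the utility she could obtain by changing her own report. If all agents report the same ranking, the item in position $t$ is allocated at turn $t$. The following observation limits deviations from such a profile (compare [2, 4]).

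**Lemma 1.** *Suppose all agents other than $i$ report the same ranking, and $i$ obtains the set $D$ with some report. For every $t$, the number of items of $D$ in the first $t$ positions of that ranking is at most the number of turns of $i$ among the first $t$ turns.*

*Proof.* Before a turn $s\le t$, fewer than $t$ items are gone. So each turn $s\le t$ of another agent takes an item from the first $t$ positions. ∎

We use three published tools.

- **Harvey's theorem** [12, Theorem 2]. Suppose a real matrix $Q$ has entries in $[-1,1]$, and every row and column has $\ell_1$-norm at most $R$, where $R\ge4$. Then some vector $y$ with entries $\pm1$ satisfies $\|Qy\|_\infty=O(\sqrt{R\log R})$.
- **McDiarmid's inequality** [14]. Suppose a function of independent variables changes by at most $c_j$ when variable $j$ changes. Then it exceeds its mean by more than $\tau$ with probability at most $\exp(-2\tau^2/\sum_jc_j^2)$.
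- **The Lovász local lemma** [1]. Consider finitely many events determined by independent variables. Suppose there are $y_E\in(0,1)$ with $\Pr[E]\le y_E\prod_{E'}(1-y_{E'})$ for every $E$, where the product is over the other events sharing a variable with $E$. Then with positive probability none of the events occurs.

## 3 The Block Profile

We begin with arbitrary picking sequences. An agent with a subadditive utility may need to choose many items together. We let her do so by filling her earlier positions retrospectively.

> *Start with $m$ empty positions and go through the turns in order. At an agent's first turn, put her most valuable unplaced item in that position. At her $2^s$-th turn, for $s\ge1$, choose her most valuable set of $2^{s-1}$ unplaced items and put it in the positions of her turns $2^{s-1}+1,\dots,2^s$. At the end, fill the empty positions arbitrarily. All agents report the resulting ranking.*

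The number of unplaced items always equals the number of empty positions, so every choice can be made. We call the result the *block profile*.

**Theorem 1.** *For monotone subadditive utilities and any picking sequence in which no agent has more than $k$ turns, the block profile is a $1/(1+2\lfloor\log_2k\rfloor)$-approximate PNE.*

*Proof.* Let $U_i$ be the utility of agent $i$ in the profile. Let $g_1,g_2,\dots$ be the items she obtains by a deviation, listed in the common order. By Lemma 1, the position of $g_j$ is no earlier than her $j$-th turn.

Before the construction reaches turn $t$, it fills only positions smaller than $t$. Hence the items $g_j$ with $2^s\le j<2^{s+1}$ were all unplaced when it reached her $2^s$-th turn. For $s=0$, this gives $u_i(\{g_1\})\le U_i$. For $s\ge1$, these items are covered by two of the sets she could have chosen, so together they are worth at most $2U_i$. Summing over $s\le\lfloor\log_2k\rfloor$ proves the claim. ∎

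## 4 The Priced Profile

From now on the sequence is recursively balanced. If $m\le n$, Theorem 1 gives an exact PNE, so assume $m>n$.

Number the rounds $0,1,2,\dots$. Fill the positions of round 0 by letting each agent in turn choose her most valuable remaining item. Let $a_i$ be the value of agent $i$'s choice. Let $O'$ be the set of the other $m'=m-n$ items. Each of them is worth at most $a_i$ to agent $i$.

Given positive prices $p$ on $O'$, define
$$R_p(s)=\sum_{g\in O'}\min\{1,(p_g/s)^2\}\qquad(s>0).$$
This function is nonincreasing in $s$. It is at most $m'$, and at least the number of items of price at least $s$. A set $S\subseteq O'$ is *$\lambda$-thin* if
$$|\{g\in S:p_g\ge s\}|\le \lambda R_p(s)/n\qquad\text{for all }s>0.$$
Subsets of $\lambda$-thin sets are $\lambda$-thin. Integrating over $s$ shows that a $\lambda$-thin set satisfies
$$p(S)\le 2\lambda\,p(O')/n.\tag{1}$$

Let $B_1,\dots,B_n$ be disjoint $\frac12$-thin sets. They define the *priced profile*.

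> *Keep round 0 as above. Put the items of $B_i$, in nonincreasing order of price, in the positions of agent $i$ in rounds $2,4,\dots,2|B_i|$. Put all other items in the remaining positions, also in nonincreasing order of price. All agents report the resulting ranking.*

Thinness gives $2|B_i|\le\lfloor m'/n\rfloor$, so the required positions exist. Agent $i$ receives her item from round 0 and all of $B_i$.

**Lemma 2.** *Let $\lambda>0$ and $K=\lceil2/\lambda\rceil$, and let $V_i$ be the largest value to $i$ of a $\lambda$-thin set. Every deviation of $i$ from the priced profile gives her utility at most $(K+2)a_i+KV_i$.*

*Proof.* Suppose $g\in O'$ is placed in round $r$. We claim that $r\le 2R_p(p_g)/n+1$. If $g\in B_j$, then $B_j$ has at least $r/2$ items of price at least $p_g$, and thinness gives $r\le R_p(p_g)/n$. Otherwise, all odd rounds before $r$ are filled with items of price at least $p_g$, so $R_p(p_g)\ge n(r-1)/2$. This proves the claim.

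Let $D$ be obtained by a deviation of $i$. By Lemma 1, it contains no item ranked before her first turn, so each of its items is worth at most $a_i$. It also has at most $r+1$ items in rounds $0,\dots,r$. The claim therefore gives
$$|\{g\in D\cap O':p_g\ge s\}|\le 2R_p(s)/n+2\qquad\text{for all }s>0.$$

Remove from $D$ its item from round 0, if any, and the $K+1$ most expensive items of $D\cap O'$ (all of them if there are fewer). Deal the rest cyclically into $K$ sets, in nonincreasing order of price. If one of these sets has $r\ge1$ items of price at least $s$, then $D\cap O'$ has at least $rK+2$ such items. Hence $r\le 2R_p(s)/(Kn)$, and all $K$ sets are $\lambda$-thin. Subadditivity completes the proof. ∎

It remains to find prices and disjoint thin sets such that each $B_i$ is worth a sufficient fraction of $V_i$.

## 5 Plans and Prices

Agents will compete for items in an auction, which is only a device of the proof. We first describe how an agent bids for a target set.

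**Lemma 3.** *Let $\mathcal G$ be a family of subsets of a finite set $A$ that is closed under taking supersets in $A$. Suppose that whenever $W\cup W'=A$, one of $W,W'$ belongs to $\mathcal G$. Then there is a finitely supported random vector $b\in\mathbb R_{\ge0}^A$, with $b(A)\le1$, such that every fixed $P\in\mathbb R_{\ge0}^A$ with $P(A)\le\frac12$ satisfies*
$$\Pr\big[\{g\in A:b_g>P_g\}\in\mathcal G\big]\ge\tfrac12.$$

*Proof.* The case $A=\emptyset$ is trivial. Otherwise, consider the vectors of total at most 1 whose entries are positive multiples of $1/(2|A|)$. Two players choose such vectors $b$ and $b'$, and the first player wins if $\{g:b_g\ge b'_g\}\in\mathcal G$.

At least one of the pairs $(b,b')$ and $(b',b)$ is winning for the first player. Against any mixed strategy, she therefore wins with probability at least $\frac12$ by playing an independent copy of it. By the minimax theorem, one mixed strategy achieves this against every $b'$. Apply it to $b'_g=(\lfloor2|A|P_g\rfloor+1)/(2|A|)$. This vector has total at most 1 and exceeds $P$ in every coordinate. ∎

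Next we choose the targets. Set
$$L=1+\log^*n,\qquad q_1=1,\qquad q_{t+1}=2^{-1/q_t}.$$
The numbers $1/q_t$ are the integers $1,2,4,16,\dots$, and $1/q_L\ge n$.

Fix an agent $i$, a *class* $t\in\{1,\dots,L\}$, a number $\gamma\ge0$ and a nonnegative vector $\nu$ on $O'$. If $t=L$, call a set $W$ *safe* when $u_i(W)\ge\gamma/2$. If $t<L$, we require $\gamma>0$ and define the *margin*
$$M(W)=\min\{\nu(Z):Z\subseteq W,\ u_i(W\setminus Z)<\gamma/2\}.$$
In this case, call $W$ *safe* when $M(W)>q_{t+1}/2$.

It follows from the definition that $M$ is monotone and that
$$M(W\setminus Y)\ge M(W)-\nu(Y),\qquad M(W)>0\ \Longrightarrow\ u_i(W)\ge\gamma/2.\tag{2}$$
In every class, supersets of safe sets are safe.

**Lemma 4.** *For every agent $i$ and set $S\subseteq O'$, there are a class $t$, a number $\gamma\ge u_i(S)/L$, a nonnegative vector $\nu$ of total at most 1, and a random set $A\subseteq S$ such that:*

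1. *$\Pr[g\in A]\le q_t$ for every item $g$;*
2. *for every outcome $A$, if $W\cup W'=A$, then $W$ or $W'$ is safe.*

*Proof.* If $u_i(S)=0$, take $t=L$, $\gamma=0$, $\nu=0$ and $A=\emptyset$.

Otherwise, let $f(q)$ be the largest $\tau$ for which some random subset of $S$ always has value at least $\tau$ and contains each item with probability at most $q$. Then $f(1)=u_i(S)$. Put $\gamma_t=f(q_t)-f(q_{t+1})$ for $t<L$, and $\gamma_L=f(q_L)$. These numbers sum to $u_i(S)$. Choose $t$ with $\gamma=\gamma_t\ge u_i(S)/L$, and let $A$ be a random set attaining $f(q_t)$.

If $t=L$, take $\nu=0$. Property 2 then follows from subadditivity.

Suppose $t<L$. Every distribution on subsets of $S$ of value greater than $f(q_{t+1})$ contains some item with probability greater than $q_{t+1}$. By the minimax theorem, there is a probability vector $\nu$ on $S$ such that, for all $Z\subseteq S$,
$$\nu(Z)\le q_{t+1}\ \Longrightarrow\ u_i(Z)\le f(q_{t+1}).$$
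Assume that $W\cup W'=A$ and neither set is safe. Let $Z$ and $Z'$ attain their margins. Then $\nu(Z\cup Z')\le q_{t+1}$, and so
$$u_i(A)\le u_i(W\setminus Z)+u_i(W'\setminus Z')+u_i(Z\cup Z')<\gamma+f(q_{t+1})=f(q_t).$$
This contradicts the choice of $A$. ∎

Fix these choices for every pair $(i,S)$, independently of any prices. We call an outcome $(t,\gamma,\nu,A)$ a *plan* of agent $i$. For each plan, fix the random bid given by Lemma 3 for the safe subsets of $A$, extended by zero outside $A$. Let $\beta$ be its mean, a vector of total at most 1.

The next lemma finds prices that account for the targets, the vectors $\nu$ and the expected bids all at once.

**Lemma 5.** *For every $\delta\in(0,\frac18]$, there are positive prices $p$ and a distribution $\mu_i$ on the plans of each agent $i$ with the following properties. Let $V_i$ be the largest value to $i$ of a $(\delta/16)$-thin set.*

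1. *In every plan in the support of $\mu_i$, the set $A$ is $(\delta/8)$-thin, $\gamma\ge V_i/L$, and $p(A)\le2\delta q_t$.*
2. *For every item $g$ and class $s$, $\ \sum_i\Pr_{\mu_i}[t\ge s\text{ and }g\in A]\le2\delta q_s$.*
3. *For every item $g$, $\ \sum_i\mathbb E_{\mu_i}[\nu_g+\beta_g]\le2p_g$.*

*Proof.* Let
$$\Pi=\{p:\ p_g\ge n/m'\text{ for all }g,\ \ p(O')\le4n\}.$$
This set is nonempty, compact and convex. For each agent, fix a list of the subsets of $O'$ in nonincreasing order of her utility. Given $p\in\Pi$, draw $\lambda$ uniformly from $[\delta/16,\delta/8]$, and let $S_i$ be the first $\lambda$-thin set in her list. Then draw her plan for $S_i$ as in Lemma 4. We always have $u_i(S_i)\ge V_i$, and (1) gives $p(S_i)\le\delta$.

The distribution of $S_i$ is continuous in $p$. Indeed, $S$ is $\lambda$-thin exactly when $\lambda$ is at least
$$\theta_p(S)=\max_{1\le r\le|S|}\frac{rn}{R_p(p_{(r)})},$$
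where $p_{(r)}$ is the $r$-th largest price in $S$ and $\theta_p(\emptyset)=0$. This threshold is continuous in $p$. We have $S_i=S$ exactly when $\theta_p(S)\le\lambda<\theta_p(S')$ for all sets $S'$ earlier in the list, and the probability of this event is continuous in $p$.

Put $x_g=\sum_i\Pr[g\in S_i]$ and define
$$\Phi(p)_g=\frac n{m'}+\sum_i\mathbb E[\nu_g+\beta_g]+\frac{p_gx_g}{\delta},$$
where the $i$-th expectation is over the random plan of agent $i$. Summed over the items, the three terms are at most $n$, $2n$ and $n$. Thus $\Phi$ maps $\Pi$ continuously into itself, and Brouwer's theorem gives a fixed point $p$. At that point, for every $g$,
$$x_g\le\delta\qquad\text{and}\qquad\sum_i\mathbb E[\nu_g+\beta_g]\le p_g.$$
Lemma 4 also gives $\sum_i\Pr[t\ge s\text{ and }g\in A]\le q_sx_g\le\delta q_s$.

Given $S_i$, the mean of $p(A)$ is at most $q_tp(S_i)\le\delta q_t$. By Markov's inequality, $p(A)\le2\delta q_t$ has probability at least $\frac12$. Let $\mu_i$ be the distribution of the plan conditioned on this event. Conditioning at most doubles each probability, which gives all three properties. ∎

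## 6 Resolving Conflicts

We turn these distributions into disjoint sets in three steps. We select one plan per agent, run the auction, and then divide the items that are still shared. Each step uses one of the next three lemmas.

**Lemma 6.** *There is an absolute integer constant $C\ge1$ with the following property. Let $\mu_1,\dots,\mu_n$ be distributions on disjoint finite sets. Let $\bar w$ be a symmetric $[0,1]$-valued function on pairs of their elements. Suppose $\sum_j\mathbb E_{z'\sim\mu_j}\bar w(z,z')\le7$ for every element $z$. Then one can choose $z_i$ in the support of each $\mu_i$ so that $\sum_j\bar w(z_i,z_j)\le C$ for every $i$.*

*Proof.* For large $s$, approximate each $\mu_i$ by the uniform distribution on a list of $2^s$ elements of its support, with repetitions allowed. We can ensure that every entry has total weight at most $D_s=8\cdot2^s$ to all entries of all lists.

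Suppose the lists have length $2^k$, with $k\ge1$, and the total weights are at most $D_k$, where $D_k\ge8\cdot2^k$. Pair up the entries within each list. Form a matrix with a row for each entry $z$ and a column for each pair $(a,b)$, whose value is $\bar w(z,a)-\bar w(z,b)$. Its rows have $\ell_1$-norm at most $D_k$. By symmetry, its columns have $\ell_1$-norm at most $2D_k$.

Apply Harvey's theorem, and keep $a$ or $b$ according to the sign of the column. The lists are halved, and the new total weights are at most
$$D_{k-1}=D_k/2+c_0D_k^{3/4}$$
for an absolute constant $c_0>0$. Hence
$$\frac{D_{k-1}}{2^{k-1}}\le\frac{D_k}{2^k}\big(1+2c_02^{-k/4}\big).$$
It follows that $D_0\le8\prod_{k\ge1}(1+2c_02^{-k/4})$, which is an absolute constant. ∎

The next lemma is a local lemma in which bounded total influence takes the place of bounded degree. Its proof adapts Harvey's stratification [12] from linear functions to conditional expectations.

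**Lemma 7.** *There is an absolute constant $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$. Let $F_i$ be finitely many $[0,1]$-valued functions of finitely many independent, finitely supported variables $X_j$. Suppose changing $X_j$ changes $F_i$ by at most $c_{ij}$, and all row and column sums of $(c_{ij})$ are at most $\Delta$. If $\mathbb EF_i\le\Delta^{-11}$ for every $i$, then some outcome has $F_i<1$ for every $i$.*

*Proof.* Let $J_{ik}=\{j:c_{ij}>2^{-k}\}$ and $n_{ik}=|J_{ik}|$. The row sums give
$$n_{ik}\le\Delta2^k,\qquad\sum_k2^{-k}n_{ik}\le2\Delta.$$
By the column sums, for fixed $j$ and $k$ at most $\Delta2^k$ indices $i$ have $j\in J_{ik}$.

Let $G_{ik}=\mathbb E[F_i\mid X_j,\ j\in J_{ik}]$ and $k_0=\lceil4\log_2\Delta\rceil$. Choose $k_1>k_0$ so large that $G_{ik_1}=F_i$ for every $i$. Define the events $E_{ik_0}=\{G_{ik_0}>\frac12\}$ and
$$E_{ik}=\Big\{G_{ik}-G_{i,k-1}>\frac{2^{-k}n_{ik}}{8\Delta}+2^{-k/4}\Big\}\qquad(k_0<k\le k_1).$$
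The event $E_{ik}$ depends only on the variables in $J_{ik}$. If none of the events occurs and $\Delta$ is large, then
$$F_i\le\frac12+\frac14+\sum_{k>k_0}2^{-k/4}\le\frac34+\frac6\Delta<1.$$

Markov's inequality gives $\Pr[E_{ik_0}]\le2\Delta^{-11}$. For $k>k_0$, condition on the variables in $J_{i,k-1}$. Then $G_{ik}$ has mean $G_{i,k-1}$ and depends on at most $n_{ik}$ further variables, each of which changes it by at most $2^{1-k}$. The event $E_{ik}$ is empty if $n_{ik}=0$. Otherwise, McDiarmid's inequality, together with $(a+b)^2\ge a^2+b^2$ for $a,b\ge0$, gives
$$\Pr[E_{ik}]\le\exp\Big(-\frac{n_{ik}}{128\Delta^2}-\frac{2^{k/2}}{2\Delta}\Big).$$

Set $y_{ik_0}=4\Delta^{-11}$, and $y_{ik}=\exp(-2^{k/2}/(2\Delta))$ for $k>k_0$. The sum of these numbers over the events involving any one variable is at most
$$8\Delta^{-6}+\sum_{k>k_0}\Delta2^k\exp\Big(-\frac{2^{k/2}}{2\Delta}\Big)\le9\Delta^{-6}$$
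for large $\Delta$, because $\Delta\le2^{k/4}$ throughout the sum.

Since $1-y\ge e^{-2y}$ for $0\le y\le\frac12$, the product in the local lemma for $E_{ik}$ is at least $\exp(-18n_{ik}\Delta^{-6})$. For large $\Delta$ and $k>k_0$, this is at least $\exp(-n_{ik}/(128\Delta^2))$. For large $\Delta$ and $k=k_0$, it is at least $\frac12$, because $n_{ik_0}\le2\Delta^5$. The Lovász local lemma therefore applies. ∎

The third lemma is due, up to constants, to Feige [9]. We include a proof of the form we need.

**Lemma 8.** *Suppose every item lies in at most $d$ of the sets $H_1,\dots,H_n\subseteq O'$. Then there are disjoint sets $B_i\subseteq H_i$ with $u_i(B_i)\ge u_i(H_i)/(2d)-a_i$.*

*Proof.* Let agent $i$ and an opponent alternately take items from a set $H$, with $i$ moving first. She can secure $u_i(H)/2$. Otherwise the second player would have a strategy that keeps the first player's set below this value. After an arbitrary first pick, she could use that strategy herself, since an extra item never hurts. The opponent's set would then be worth less than $u_i(H)/2$, so by subadditivity hers would be worth more, a contradiction. The guarantee also holds if the opponent may pass, because she can treat a pass as an imaginary pick.

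Now split the holders of each item into pairs, with at most one holder left alone, and create one copy of the item for each group. Agents pick their copies one at a time. When an agent picks a copy shared with $j$, agent $j$ picks next if she has an untaken copy. In all other cases, any agent with an untaken copy picks next.

Every agent thus makes a pick between any two of her losses. After losing at most one item, she can follow the strategy above, and so she keeps value at least $(u_i(H_i)-a_i)/2$. Each item now has at most $\lceil d/2\rceil$ holders. Performing this step $\lceil\log_2d\rceil$ times proves the lemma. ∎

We now fix the constants. Let $\Delta_1=\max\{\Delta_0,4C+1\}$. Choose a positive integer $\rho$ with $2(3/4)^\rho\le(2\Delta_1)^{-11}$, and put
$$\delta=\frac1{16C\rho},\qquad d=5C+1.$$
All of these are absolute constants. Take $p$, $\mu_i$ and $V_i$ from Lemma 5 for this $\delta$.

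**Lemma 9.** *There are $(\delta/8)$-thin sets $H_1,\dots,H_n$ such that $u_i(H_i)\ge V_i/(2L)$ for every $i$, and every item lies in at most $d$ of them.*

*Proof.* **Selecting the plans.** Consider plans $z$ and $z'$ in the supports of different agents, and use primes for the data of $z'$. Define
$$w(z,z')=\begin{cases}\nu(A')/q_{t+1}&\text{if }t'>t,\\ \nu(A')+\beta'(A)/(\delta q_t)&\text{if }t'=t,\\ 0&\text{if }t'<t.\end{cases}$$
Let $\bar w(z,z')=\min\{1,\,w(z,z')+w(z',z)\}$. For plans of the same agent, set both weights to zero.

Fix $z$. Bounding the three terms of $w(z,z')$ by Lemma 5 gives
$$\sum_j\mathbb E_{z'\sim\mu_j}w(z,z')\le2\delta+2\delta q_t+\frac{2p(A)}{\delta q_t}\le4\delta+4.$$
In the other direction, $q_{t'+1}\ge q_t$ whenever $t'<t$. Hence
$$w(z',z)\le\frac{\nu'(A)}{q_t}+\mathbf 1[t'=t]\,\frac{\beta(A')}{\delta q_t},$$
and Lemma 5 gives
$$\sum_j\mathbb E_{z'\sim\mu_j}w(z',z)\le\frac{2p(A)}{q_t}+2\le4\delta+2.$$
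The two bounds sum to at most 7. Lemma 6 therefore provides plans $z_i=(t_i,\gamma_i,\nu_i,A_i)$, with mean bids $\beta_i$, such that $\sum_j\bar w(z_i,z_j)\le C$ for every $i$.

Call two agents *partners* if $\bar w(z_i,z_j)=1$. Each agent has at most $C$ partners. Among the other agents who are not partners of $i$, call $j$ a *rival* of $i$ if $t_j=t_i$, and a *superior* of $i$ if $t_j>t_i$. Rivalry is symmetric.

For an agent $i$ of class $t$, put $\eta=C\delta q_t$. The cap in $\bar w$ does not affect non-partners, so
$$\sum_{j\text{ rival}}\beta_j(A_i)\le\eta,\qquad\sum_{j\text{ rival}}\beta_i(A_j)\le\eta,\tag{3}$$
$$\sum_{j\text{ rival}}\nu_i(A_j)\le C,\qquad\sum_{j\text{ rival}}\nu_j(A_i)\le C,\tag{4}$$
$$\sum_{j\text{ superior}}\nu_i(A_j)\le Cq_{t+1}.\tag{5}$$

**The auction in class $t$.** Each agent of this class independently draws $r=\rho/q_t=1/(16\eta)$ bids from her bid distribution. A bid $b$ of agent $i$ is *cancelled*, meaning replaced by zero, if $\sum_{j\text{ rival}}b(A_j)>4\eta$. By (3) and Markov's inequality, this has probability at most $\frac14$.

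Let $X_i$ be her resulting list of bids, and let $h_i(g)$ be her highest bid on $g$. Let $P_i(g)$ be the highest bid on $g$ by any of her rivals, or zero if she has none. She wins the set
$$W_i=\{g\in A_i:h_i(g)>P_i(g)\}.$$

Let $Y$ be the sum of $b(A_i)$ over all bids $b$ of her rivals, so that $P_i(A_i)\le Y$. The summands are independent, and cancellation puts them in $[0,4\eta]$. By (3), $\mathbb EY\le r\eta=\frac1{16}$. Using $e^x\le1+(e-1)x$ on $[0,1]$, we obtain
$$\Pr[Y>\tfrac12]\le e^{-1/(8\eta)}\,\mathbb Ee^{Y/(4\eta)}\le\exp\Big(-\frac1{8\eta}+\frac{e-1}{64\eta}\Big)\le e^{-r}.$$

Condition on rival bids with $Y\le\frac12$. By Lemma 3, each bid of $i$ is uncancelled and wins a safe set with probability at least $\frac12-\frac14$, independently of her other bids. Supersets of safe sets are safe. Therefore
$$\Pr[W_i\text{ is not safe}]\le2(3/4)^{\rho/q_t}\le(2\Delta_1)^{-11/q_t}\le(\Delta_1/q_{t+1})^{-11}.\tag{6}$$

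**Making all agents succeed.** Suppose $t=L$. Since $1/q_L\ge n$, the probability in (6) is less than $1/n$. By a union bound, we can fix bids for which every $W_i$ in this class is safe. Put $H_i=W_i$, so that $u_i(H_i)\ge\gamma_i/2$.

Suppose $t<L$. Let $M_i$ be the margin function of agent $i$'s plan, and define
$$F_i=\min\big\{1,\ \max\{0,\ 2-4M_i(W_i)/q_{t+1}\}\big\}.$$
This is zero when $W_i$ is safe, so (6) bounds $\mathbb EF_i$.

Changing the list $X_j$ of a rival changes $W_i$ only inside $A_j$. By (2) and monotonicity of the margin, it changes $F_i$ by at most $4\nu_i(A_j)/q_{t+1}$. Changing $X_i$ changes $F_i$ by at most 1, and no other list affects it. By (4), all row and column sums of these bounds are at most
$$1+4C/q_{t+1}\le\Delta_1/q_{t+1}.$$
Lemma 7, with $\Delta=\Delta_1/q_{t+1}$, gives bids for which every $F_i<1$. For these bids, $M_i(W_i)>q_{t+1}/4$ for every agent of the class.

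Let $Z_i$ consist of the items that lie in $A_j$ for more than $4C$ superiors $j$ of $i$. By (5), $\nu_i(Z_i)\le q_{t+1}/4$. Put $H_i=W_i\setminus Z_i$. By (2), $M_i(H_i)>0$, and so again $u_i(H_i)\ge\gamma_i/2$.

In every class, $H_i\subseteq A_i$ is $(\delta/8)$-thin, and $\gamma_i/2\ge V_i/(2L)$ by Lemma 5.

**Counting the holders of an item.** Among the agents with $g\in H_i$, take those of the smallest class, and choose one of them, $i$, with the smallest bid $h_i(g)$. No rival $j$ of $i$ holds $g$, because $g\in W_i$ implies $h_i(g)>h_j(g)$. Every other holder is therefore a partner or a superior of $i$. She has at most $C$ partners. At most $4C$ of her superiors hold $g$, since either $g\notin Z_i$ or she is in class $L$ and has no superiors. Thus $g$ has at most $5C+1=d$ holders. ∎

## 7 Equilibrium and Fairness

Lemmas 2, 8 and 9 now give the main result.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $n\ge2$ agents with monotone subadditive utilities and any number of items, every recursively balanced picking sequence has a $(c/\log^*n)$-approximate PNE in which all agents report the same ranking.*

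*Proof.* Theorem 1 covers $m\le n$. For $m>n$, apply Lemma 8 to the sets of Lemma 9. This gives disjoint $(\delta/8)$-thin sets $B_i$ with
$$u_i(B_i)\ge\frac{V_i}{4dL}-a_i.$$
Form their priced profile, and let $U_i$ be the utility of agent $i$ in it. Since $U_i\ge a_i$ and $U_i\ge u_i(B_i)$, we have $V_i\le8dL\,U_i$.

Apply Lemma 2 with $\lambda=\delta/16$, so that $K=\lceil32/\delta\rceil$. Every deviation gives agent $i$ at most
$$(K+2)a_i+KV_i\le(K+2+8dKL)\,U_i.$$
The numbers $K$ and $d$ are absolute constants, and $L\le2\log^*n$. ∎

Because the ranking is common, the equilibrium also has a fairness guarantee.

**Corollary 1.** *Let $(T_1,\dots,T_n)$ be the outcome of the profile in Theorem 2. For all agents $i,j$ with $T_j\ne\emptyset$, some $g\in T_j$ satisfies*
$$u_i(T_i)\ge\frac c{\log^*n}\,u_i(T_j\setminus\{g\}).$$

*Proof.* Let $g$ be the item that $j$ receives in round 0. Let $i$ deviate by ranking $T_j\setminus\{g\}$ first, in the common order. Up to the end of round $r$, the other agents take only items placed in rounds $0,\dots,r$. So in round $r$, agent $i$ obtains the item of $T_j$ placed in round $r+1$, if there is one. She thus obtains all of $T_j\setminus\{g\}$, and Theorem 2 gives the inequality. ∎

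## 8 Conclusion

Profiles in which everybody reports one ranking remain approximately stable for all monotone subadditive utilities. The loss is $O(\log^*n)$ for recursively balanced sequences, and logarithmic in the largest number of turns of an agent for arbitrary sequences.

We have not shown that either growing loss is necessary. In Theorem 2, the only step that loses more than a constant is the choice of one of the $L$ classes in Lemma 4. It remains open whether round robin always has a constant-factor approximate PNE for subadditive utilities. It is also open whether the bound of Theorem 2 holds for every picking sequence, and whether such profiles can be computed efficiently with suitable oracle access.
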